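# Restart Complexity of Continuous Attacks on Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive PGD can report that a randomized ensemble is perfectly robust at a point where it is not. Dbouk & Shanbhag (2022) named this failure *inconsistency* and avoided it, for binary linear classifiers, with their ARC algorithm. This leaves a question: *could a better loss, a better optimizer, or a few restarts have done the same?* We answer it for all attacks that return the best of $k$ perturbations, each depending continuously on the ensemble. Consider $M$ binary linear classifiers in dimension $D\ge M$, sampled with probabilities $\alpha_1\ge\dots\ge\alpha_M$. For $k<M$, every such attack, even with an unlimited perturbation budget, reports accuracy $1$ on some ensemble whose robust accuracy is at most $\alpha_1+\dots+\alpha_k$. This threshold is exact, so consistency takes exactly $M$ restarts. Attacks that ignore the order of equiprobable members, as expected-loss attacks do, need far more: $(1-o(1))MD$ restarts for $\ell_p$ with $1<p<\infty$, and $\Theta(MD)$ for $\ell_\infty$. These are worst-case bounds for attacks that may never fail. For random restarts they give a positive probability of failure, which we show to be large under further regularity assumptions.

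## 1 Introduction

A randomized ensemble answers each query with one classifier drawn from a fixed list (Pinot et al., 2020). The usual way to evaluate such a defense is adaptive PGD (APGD), which ascends the expected loss. Dbouk & Shanbhag (2022) showed that APGD greatly overestimates robustness in experiments, and that ten random restarts do not help. They called an attack *consistent* if, at a point that all members classify correctly, it fools some member whenever this is possible. For binary linear classifiers, they proved that APGD is inconsistent and that ARC, which visits the members in order of decreasing probability, is consistent.

Their counterexample concerns one loss, one update rule and one run, started on a particular hyperplane. In it, APGD reports accuracy $1$ when the truth is $1/2$. It does not say whether the defect can be repaired within the same family of methods. We therefore ask:

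> *How many restarts does an attack need to be consistent, if each restart depends continuously on the ensemble?*

We place no limit on the attacker's computation or knowledge. Our contributions, all for ensembles of $M$ binary linear classifiers in $\mathbb R^D$, are as follows:

- For $k<M\le D$, we construct one family of ensembles that defeats every continuous attack with $k$ restarts, in every $\ell_p$ norm and with any budget. On some ensemble in the family, no restart changes any logit, although a single admissible perturbation fools $M-k$ members.
- We show that this is **exactly optimal** for every sampling distribution. The matching attack targets the $k$ most probable members, which are the first $k$ that ARC visits.
- We determine the cost of treating the members symmetrically. For $1<p<\infty$, $D\ge2$ and prime $M$, consistency then takes between $(M-1)(D-1)+1$ and $(M-1)D+1$ restarts. For $2\le p\le\infty$, the order $MD$ survives any constant enlargement of the budget, provided $D$ is large compared with $\log M$.
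- We extend the lower bounds to random restarts, and identify assumptions under which the failure probability is close to one.

## 2 Background and Related Work

**Attacks on Randomized Ensembles**: Averaging over a defense's randomness is standard practice (Athalye et al., 2018). Besides the inconsistency theorem of Dbouk & Shanbhag (2022), the closest work is that of Gnecco-Heredia et al. (2025). They discuss the failure of both expected-loss and expected-logit PGD, show that ARC need not fool a maximal set of members, and give an attack that does so for linear members. These negative results concern specific algorithms. Finding an *optimal* attack is NP-hard (Perdomo & Singer, 2019; Gnecco-Heredia et al., 2025), but computational hardness cannot explain inconsistency, since ARC runs in polynomial time. We know of no earlier lower bound on the number of restarts that consistency requires.

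**Topology and Algorithms**: Counting the continuous pieces needed to solve a problem goes back to Schwarz (1966). Smale (1987) and Vassiliev (1988) applied the idea to root finding, and related arguments bound list sizes in replicable learning (Chase et al., 2023). Closest to our results on symmetric attacks, Dym et al. (2024) show that point clouds cannot be ordered continuously, and study how many weighted orderings are needed instead. An attack has an easier task, since it need not order the members and may fool several at once.

**Tools**: The topological facts that we use are classical. One comes from the proof of the center transversal theorem (Živaljević & Vrećica, 1990; Dol'nikov, 1992). The others are the Borsuk–Ulam theorem and its analogue for configuration spaces (Cohen & Lusk, 1976). Our symmetric attack adapts the lexicographic cells of Fox & Neuwirth (1962). What is new are the ensembles that turn these facts into tight bounds for attacks.

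## 3 Preliminaries

### 3.1 Problem Setup

A randomized ensemble classifier (REC) draws the binary linear classifier (BLC) $f_i(x)=w_i^\top x+b_i$ with probability $\alpha_i$, where $\alpha_1\ge\dots\ge\alpha_M>0$ and $M\ge2$. Write
$$\tau_k=\alpha_1+\dots+\alpha_k .$$
Fix $p\in[1,\infty]$ with dual exponent $q$, a radius $\epsilon$, and a labeled point $(x,y)$ with $yf_i(x)>0$ for all $i$. With $a_i=-\epsilon w_i/f_i(x)$, we have
$$yf_i(x+\epsilon\delta)=yf_i(x)\,(1-\langle a_i,\delta\rangle).$$
We describe the instance by the matrix $A\in\mathbb R^{M\times D}$ with rows $a_i$, and say that $\delta$ *fools* member $i$ if $\langle a_i,\delta\rangle>1$.

Every $A$ occurs: take $x=0$, $y=1$, $\epsilon=1$ and $f_i(u)=1-\langle a_i,u\rangle$. Our lower bounds use only these instances, so they also cover attacks that read the raw parameters.

The accuracy under $\delta$ and the robust accuracy are
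$$L(A,\delta)=\sum_i\alpha_i\mathbf 1\{\langle a_i,\delta\rangle\le1\},\qquad L^*(A)=\min_{\|\delta\|_p\le1}L(A,\delta).$$
The *vulnerable* instances form the set $\mathcal V=\{L^*<1\}=\{\max_i\|a_i\|_q>1\}$. Since fooling is a strict inequality, $\mathcal V$ and all the sets $\{L^*\le\tau\}$ are open.

### 3.2 Continuous Attacks

**Definition 3.1.** A *continuous attack* on a set $\mathcal U$ of instances, with $k$ restarts and budget $\lambda\in[1,\infty]$, consists of continuous maps $\delta_1,\dots,\delta_k:\mathcal U\to\mathbb R^D$ with $\|\delta_j(A)\|_p\le\lambda$. It *succeeds* on $A$ if some $\delta_j(A)$ fools some member. It *misses* $A$ if $\langle a_i,\delta_j(A)\rangle<1$ for all $i,j$. It is *consistent* if it succeeds on all of $\mathcal V$.

The legitimate budget is $\lambda=1$, and larger budgets only help the attacker. The final choice among the restarts is free and need not be continuous. An attack that misses $A$ reports accuracy $1$, however ties on a decision boundary are resolved.

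**Definition 3.2.** For uniform $\alpha$, an attack is *anonymous* if each $\delta_j(A)$ is unchanged when the rows of $A$ are permuted.

For example, run $\ell_2$ APGD for a fixed number of steps from $k$ fixed starting points, normalizing gradients as $g/(\|g\|_2+\kappa)$ for some $\kappa>0$. For uniform $\alpha$ and any continuously differentiable loss, this is an anonymous continuous attack. It remains one if we average the logits, add momentum, or reweight members continuously according to their margins and gradient norms. Section 5.3 treats discontinuous steps.

## 4 Limitations of Continuous Attacks

Full proofs for this and the following sections are in Appendix A.

### 4.1 The Detection Threshold

Consider first $M=D=2$ and $k=1$. Let $u_t=(\cos t,\sin t)$ and $A_t=8u_tu_t^\top$. Every $A_t$ is vulnerable, and $A_\pi=A_0$ although $u_\pi=-u_0$. Hence $\langle u_t,\delta_1(A_t)\rangle$ takes opposite values at $t=0$ and $t=\pi$, and vanishes for some $t$. At that instance, the attack has no effect on either member.

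Replacing the rotating line by a subspace of codimension $k$ gives our main result.

**Theorem 4.1 (Detection Threshold).** *Let $1\le k<M\le D$, and let $p$ and $\alpha$ be arbitrary. For every continuous attack on $\{L^*\le\tau_k\}$ with $k$ restarts and any budget, there is an instance $A$ such that*
$$L^*(A)\le\tau_k\qquad\text{and}\qquad A\delta_1(A)=\dots=A\delta_k(A)=0 .$$

For uniform sampling, the attack reports accuracy $1$ when the truth is at most $k/M$. By continuity, this happens on an open set of ensembles. All members have the same clean logit, so the failure is not caused by badly scaled confidences.

### 4.2 Inconsistency of Anonymous Attacks

An expectation does not depend on how the members are numbered. This symmetry raises the cost of consistency by a factor of order $D$.

**Theorem 4.2 (Anonymous Attacks).** *An anonymous continuous attack on $\mathcal V$, with $k$ restarts and budget $\lambda$, misses a vulnerable instance in each of the following cases:*

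1. *$1<p<\infty$, $\lambda=1$ and $k\le(P-1)(D-1)$, where $P$ is the largest prime with $P\le M$.*
2. *$p=\infty$, $\lambda=1$ and $k<m(D-\lceil\log_2m\rceil)$, where $m=\lfloor M/2\rfloor$.*
3. *$2\le p\le\infty$, $D\ge C\lambda^2\ln M$ and $k<cMD/\lambda^4$, where $c,C>0$ are absolute constants.*

The proof uses families of ensembles in which no perturbation fools many members. A successful restart must then single out a few members, and symmetry limits the region in which it can do so continuously.

## 5 Matching Attacks

Fix a continuous map $d$ on $\{a:\|a\|_q>1\}$ with $\|d(a)\|_p\le1$ and $\langle a,d(a)\rangle>1$. Such a map exists: a constant choice works near each $a$, and both constraints are convex in $d$, so a partition of unity combines the local choices. For $1<p<\infty$, one can take the optimal direction used by ARC.

### 5.1 Ordered Attacks

Let restart $j$ attack member $j$ alone.

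**Theorem 5.1 (Tightness).** *For all $D$, $p$, $\alpha$ and $1\le k\le M$, there is a continuous attack on $\{L^*<\tau_k\}$, with $k$ restarts and budget $1$, that succeeds on this entire set.*

Together with Theorem 4.1, this gives an exact answer for $M\le D$ and $0\le\tau<1$. *A continuous attack with $k\le M$ restarts can succeed on all of $\{L^*\le\tau\}$ if and only if $\tau<\tau_k$.* Neither the norm nor the budget matters. In particular, consistency takes exactly $M$ restarts.

### 5.2 Anonymous Attacks

It is easier to design an attack with branches and then convert it.

**Lemma 5.2 (Branches to Restarts).** *Let $\mathcal U=X_1\cup\dots\cup X_k$. Suppose that $g_j:X_j\to\mathbb R^D$ is continuous, and that $g_j(A)$ has $\ell_p$ norm at most $\lambda$ and fools a member of $A$ for every $A\in X_j$. Then some continuous attack with $k$ restarts and budget $\lambda$ succeeds on all of $\mathcal U$. If all $X_j$ and $g_j$ are invariant under row permutations, the attack can be taken anonymous.*

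We apply the lemma to the following procedure.

> **Algorithm 1: The Lexicographic Attack**
>
> 1. Give each row $a=(a^{(1)},\dots,a^{(D)})$ the key $(\|a\|_q,a^{(1)},\dots,a^{(D)})$.
> 2. Let $a^*$ be the row with the lexicographically largest key.
> 3. Return $d(a^*)$.

**Theorem 5.3 (Anonymous Consistency).** *For all $M$, $D$ and $p$, there is a consistent anonymous continuous attack on $\mathcal V$ with budget $1$ and $(M-1)D+1$ restarts.*

By the prime number theorem, the optimal number for $1<p<\infty$ is therefore $(1-o(1))MD$ as $M,D\to\infty$. For example, take three BLCs in the input dimension of CIFAR-10, $D=3072$, with $p=2$. An ordered attack needs $3$ restarts, while an anonymous attack needs between $6143$ and $6145$.

### 5.3 Discontinuous Steps

By Lemma 5.2, our lower bounds also count the pieces on which a deterministic attack is continuous. For $M\le D$, every consistent deterministic attack, ARC included, has at least $M$ such pieces. An attack that returns its best iterate fits Definition 3.1 if each inspected iterate is continuous and is counted as a restart.

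The sign step of $\ell_\infty$ APGD has exponentially many pieces. Theorem 4.1 still applies to it, up to the handling of ties.

**Corollary 5.4.** *Let $k<M\le D$. Consider $k$ runs, of fixed length and from fixed starting points, of*
$$\delta\leftarrow\Pi(\delta+\eta s),\qquad s\in\arg\max_{\|s\|_p\le1}\langle G(A,\delta),s\rangle,$$
*where $G$ and $\Pi$ are continuous. There are an instance with $L^*(A)\le\tau_k$ and a choice of the maximizers for which every run ends in the kernel of $A$.*

## 6 Random Restarts

A *randomized* attack draws a seed and then runs a continuous attack, measurably in the seed. Conditions such as anonymity are imposed for each seed.

**Theorem 6.1 (Random Restarts).** *Consider a randomized attack with $k$ restarts.*

1. *Under the hypotheses of Theorem 4.1, it misses a fixed instance with $L^*\le\tau_k$ with positive probability. Under those of Theorem 4.2, it misses a fixed vulnerable instance with positive probability.*
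2. *Suppose that $M\le D$, $\lambda=1$, and the restarts are continuous on all of $\mathbb R^{M\times D}$. For every $\gamma>0$, it misses some vulnerable instance with probability at least $1-k/M-\gamma$.*
3. *Suppose that $p=2$, $M<D$, $\lambda<\infty$, and the attack is anonymous. Suppose also that each restart is $\Lambda$-Lipschitz from the Frobenius norm to $\ell_2$. Then it misses some instance with $L^*=1/M$ with probability at least*
$$1-kM\exp\!\Big(-\frac{cD}{M^2(\lambda+\Lambda M)^2}\Big),$$
*where $c>0$ is an absolute constant.*

Part 2 covers the example in Section 3.2. In part 3, for fixed $M$, $\lambda$ and $\Lambda$, a constant success probability requires exponentially many restarts in $D$.

Some extra assumption is needed for a large failure probability. To see this, split $[0,1]$ into consecutive intervals $I_i$ with lengths proportional to $(\|a_i\|_q-1)_+$. Draw $u\in[0,1]$ uniformly and return
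$$\sum_{i:\|a_i\|_q>1}\min\{1,\;2M\operatorname{dist}(u,\mathbb R\setminus I_i)/\gamma\}\;d(a_i).$$
This single restart has budget $1$ and is continuous on $\mathcal V$ for each $u$. It succeeds unless $u$ is within $\gamma/(2M)$ of an endpoint, an event of probability at most $\gamma$.

## 7 Conclusion

The inconsistency of APGD is one case of an obstruction shared by all continuous attacks. For $M\le D$ linear members, $k<M$ restarts can miss an ensemble in which all but $k$ members can be fooled together. Attacking the most probable members one at a time, in the order that ARC uses, attains the best possible threshold. Ignoring the order costs a further factor of order $D$ for $1<p\le\infty$. The exact count for anonymous attacks, and its dependence on the budget, remain open.

## Appendix A: Proofs

We begin with the known results that we use. Let $\mathrm{Gr}_r(\mathbb R^M)$ be the manifold of $r$-dimensional subspaces of $\mathbb R^M$, and let $P_E$ be the orthogonal projector onto $E$.

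**Lemma A.1 (Dol'nikov; Živaljević & Vrećica).** *Let $r=M-k\ge1$. Any $k$ continuous maps $s_j:\mathrm{Gr}_r(\mathbb R^M)\to\mathbb R^M$ with $s_j(E)\in E$ have a common zero.*

*Proof.* The tuple $(s_1,\dots,s_k)$ is a section of a vector bundle of rank $rk$ over a closed manifold of dimension $rk$. The particular section $(P_Ee_1,\dots,P_Ee_k)$ vanishes only at $E=\operatorname{span}(e_{k+1},\dots,e_M)$.

Near that point, write $E=\{(Xu,u):u\in\mathbb R^r\}$ with $X\in\mathbb R^{k\times r}$, and use $u$ as the coordinate on $E$. The section becomes $X\mapsto(I+X^\top X)^{-1}X^\top$, whose derivative at $0$ is invertible. So the mod 2 Euler number of the bundle is $1$, and every continuous section has a zero. ∎

**Lemma A.2 (Borsuk–Ulam).** *If $N<n$, every odd continuous map from the unit sphere of a norm on $\mathbb R^n$ to $\mathbb R^N$ has a zero.*

Let $F(\mathbb R^D,P)$ be the space of ordered $P$-tuples of distinct points of $\mathbb R^D$. The group $\mathbb Z_P$ acts on it by cyclic shifts.

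**Lemma A.3 (Cohen & Lusk, 1976; see also Blagojević et al., 2015).** *Let $P$ be prime and $D\ge2$. There is no equivariant continuous map from $F(\mathbb R^D,P)$ to a free simplicial $\mathbb Z_P$-complex of dimension less than $(P-1)(D-1)$.*

The usual form of this result says that $H^n(B\mathbb Z_P;\mathbb F_P)\ne0$ injects into $H^n(F(\mathbb R^D,P)/\mathbb Z_P;\mathbb F_P)$ for $n\le(P-1)(D-1)$. An equivariant map to a free complex $X$ would factor this injection through $H^n(X/\mathbb Z_P;\mathbb F_P)$, which vanishes for $n>\dim X$.

**Lemma A.4 (Concentration; Davidson & Szarek, 2001; Meckes, 2019).**

1. *An $H$-Lipschitz function of a standard Gaussian vector falls at least $t$ below its mean with probability at most $e^{-t^2/(2H^2)}$.*
2. *A standard Gaussian $D\times n$ matrix with $n\le D$ has operator norm above $3\sqrt D$ with probability at most $e^{-D/2}$.*
3. *For $D\ge3$, a function on $SO(D)$ that is $H$-Lipschitz in the Frobenius norm is at least $t$ above its mean with Haar probability at most $e^{-cDt^2/H^2}$, for an absolute $c>0$.*

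### A.1 Proof of Theorem 4.1

Let $r=M-k$. For $E\in\mathrm{Gr}_r(\mathbb R^M)$, define
$$A_E=2M^2\,[\,P_E\mid0\,]\in\mathbb R^{M\times D}.$$

**Every $A_E$ has low robust accuracy.** Let the columns of $B\in\mathbb R^{M\times r}$ be a basis of $E$. Choose a set $S$ of $r$ rows that maximizes $|\det B_S|$. By Cramer's rule, all entries of $BB_S^{-1}$ lie in $[-1,1]$, and its rows in $S$ form the identity matrix.

Thus $z=BB_S^{-1}\mathbf 1\in E$ satisfies $z_i=1$ for $i\in S$, and $\|z\|_p\le\|z\|_1\le M^2$. The perturbation $\delta=(z,0)/M^2$ has norm at most $1$, and $A_E\delta=2z$. It fools every member in $S$. At most $k$ members survive, so $L^*(A_E)\le\tau_k$.

**The attack misses some $A_E$.** The maps $s_j(E)=A_E\delta_j(A_E)$ are continuous, and $s_j(E)\in E$ because $E$ is the range of $A_E$. By Lemma A.1, they have a common zero. ∎

### A.2 Proof of Theorem 4.2

In all three cases, rows that we do not specify are zero.

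**Case 1.** Since $k\ge1$, we have $D\ge2$. Take a configuration $((u_i,t_i))_{i\le P}\in F(\mathbb R^{D-1}\times\mathbb R,P)$, let $t=\max_it_i$, and set
$$v_i=e^{t_i-t}\frac{(u_i,1)}{\|(u_i,1)\|_q},\qquad \mu=\max_{i\ne i'}\Big\|\frac{v_i+v_{i'}}2\Big\|_q .$$
The $v_i$ are distinct points of the unit $\ell_q$ ball, and one of them has norm $1$. Strict convexity gives $\mu<1$. Define
$$a_i=\frac{2v_i}{1+\mu},\qquad\theta=\frac{2\mu}{1+\mu}<1 .$$
This instance is vulnerable, since $2/(1+\mu)>1$. The midpoint of any two of its first $P$ rows has norm at most $\theta$. By Hölder's inequality, each $\delta$ with $\|\delta\|_p\le1$ therefore has $\langle a_i,\delta\rangle>\theta$ for at most one $i$.

Consider the $P\times k$ array
$$T_{ij}=\big(\langle a_i,\delta_j(A)\rangle-\theta\big)_+ .$$
It depends continuously on the configuration and has at most one nonzero entry per column. A cyclic shift of the configuration shifts the first $P$ rows of $A$. It fixes $\theta$ and, by anonymity, each $\delta_j(A)$. So it shifts the rows of $T$.

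Suppose that $T$ never vanishes. Dividing it by the sum of its entries gives an equivariant map into the space of nonnegative arrays with sum $1$ and at most one nonzero entry per column. This space is the $k$-fold join of $\mathbb Z_P$, a free complex of dimension $k-1<(P-1)(D-1)$. This contradicts Lemma A.3. Hence $T=0$ at some configuration, and the attack misses that instance.

**A common step for Cases 2 and 3.** Let $m=\lfloor M/2\rfloor$, and let $z$ range over the unit sphere of a norm on $\mathbb R^{n}$. Suppose that we have a continuous family $A(z)\in\mathcal V$ with rows $a_i^+(z),a_i^-(z)$ for $i\le m$, a constant $\theta\in[0,1)$, and an integer $s$ such that:

- $a_i^\pm(-z)=a_i^\mp(z)$;
- whenever $\|\delta\|_p\le\lambda$, at most $s$ rows have inner product above $\theta$ with $\delta$, and never both rows of a pair.

We claim that the attack misses some $A(z)$ if $ks<n$. Put
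$$T_{ij}(z)=\big(\langle a_i^+,\delta_j\rangle-\theta\big)_+-\big(\langle a_i^-,\delta_j\rangle-\theta\big)_+,\qquad\delta_j=\delta_j(A(z)).$$
By anonymity, $T$ is odd. It has at most $ks$ nonzero entries.

Let $\Phi$ be a $ks\times mk$ Vandermonde matrix with distinct nodes. Its kernel contains no nonzero vector with at most $ks$ nonzero entries. Lemma A.2 gives a $z$ with $\Phi T(z)=0$, and so $T(z)=0$. The two terms of $T_{ij}$ are never both positive, so both vanish. This proves the claim.

**Case 2.** Let $h=\lceil\log_2m\rceil$, and choose distinct $\sigma_1,\dots,\sigma_m\in\{\pm1\}^h$. For $z=(z_1,\dots,z_m)\in(\mathbb R^{D-h})^m$ with $\max_i\|z_i\|_1=1$, set
$$a_i^\pm=\frac{(\sigma_i,\pm z_i)}{h+1/2},\qquad\theta=\frac h{h+1/2}.$$
Some row has $\ell_1$ norm $(h+1)/(h+1/2)>1$. The midpoint of the two rows of a pair has norm $\theta$. For rows from different pairs, at least one of the first $h$ coordinates cancels, so the midpoint has norm at most $((h-1)+1)/(h+1/2)=\theta$. The claim applies with $s=1$ and $n=m(D-h)$.

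**Case 3.** Let $s=\lceil2304\lambda^2\rceil$ and $r=\lfloor D/s\rfloor$. Choose $C$ so that the hypothesis gives $D\ge4s\ln M$. In particular, $r\ge1$.

We first find matrices $G_1,\dots,G_m\in\mathbb R^{D\times r}$ such that:

- (a) the concatenation of any $s$ or fewer of them has operator norm at most $3\sqrt D$;
- (b) $\|G_iu\|_1\ge D\|u\|_2/4$ for all $i$ and $u$.

Take independent standard Gaussian matrices. By Lemma A.4, (a) fails with probability at most $M^se^{-D/2}\le e^{-D/4}$.

For a fixed unit vector $u$, the quantity $\|G_iu\|_1$ has mean $\sqrt{2/\pi}\,D$ and is a $\sqrt D$-Lipschitz function of a standard Gaussian vector. It is therefore at least $D/2$, except with probability $e^{-D/32}$. A $1/12$-net of the unit sphere with at most $25^r$ points exists. The bound holds for all $i$ and all net points, except with probability $M25^re^{-D/32}\le e^{-D/40}$. Given (a), moving to the nearest net point changes $\|G_iu\|_1$ by at most $3D/12$, which yields (b). The two failure probabilities sum to less than $1$, so the matrices exist.

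For $z\in(\mathbb R^r)^m$ with $\max_i\|z_i\|_2=1$, set
$$a_i^\pm=\pm8D^{-1/q}G_iz_i,\qquad\theta=1/2 .$$
Since $\|v\|_q\ge D^{1/q-1}\|v\|_1$, property (b) gives a row of norm at least $2$.

If $\|\delta\|_p\le\lambda$, then $\|\delta\|_2\le\lambda D^{1/2-1/p}$, because $p\ge2$. By (a), every set $S$ of at most $s$ indices satisfies
$$\sum_{i\in S}\langle a_i^+,\delta\rangle^2\le64D^{-2/q}\sum_{i\in S}\|G_i^\top\delta\|_2^2\le64D^{-2/q}\cdot9D\cdot\lambda^2D^{1-2/p}=576\lambda^2\le\frac s4 .$$
So fewer than $s$ rows have inner product above $1/2$ with $\delta$. Opposite rows cannot both do so. The claim applies whenever $k<mr/s$. Finally, $mr/s\ge MD/(6s^2)\ge cMD/\lambda^4$. ∎

### A.3 Proof of Theorem 5.1

Let $\rho_j(A)=(\|a_j\|_q-1)_+$ and $\rho=\max_{j\le k}\rho_j$. If $\rho(A)=0$, none of the first $k$ members can be fooled, and $L^*(A)\ge\tau_k$. Hence $\rho>0$ on $\{L^*<\tau_k\}$.

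Define $\delta_j=(\rho_j/\rho)\,d(a_j)$, with $\delta_j=0$ where $\rho_j=0$. This map has norm at most $1$, and it is continuous because $d$ is bounded. For an index with $\rho_j=\rho$, it equals $d(a_j)$ and fools member $j$. ∎

### A.4 Proof of Lemma 5.2

Distances are Euclidean. Fix $j$. For each $A\in X_j$, choose $\eta_A,r_A>0$ such that:

- (i) every $\delta$ within $\eta_A$ of $g_j(A)$ fools a member of every $A'$ within $r_A$ of $A$;
- (ii) $g_j(A')$ is within $\eta_A$ of $g_j(A)$ for every $A'\in X_j$ within $2r_A$ of $A$.

This is possible because fooling is an open condition and $g_j$ is continuous.

Let $U_j$ be the union of the open balls $B(A,r_A)$. Take a locally finite partition of unity $(\phi_A)$ subordinate to these balls, and define $\tilde g_j=\sum_A\phi_A\,g_j(A)$ on $U_j$. This map is continuous and respects the budget.

Given $A'\in U_j$, let $A_0$ have the largest radius among the finitely many centers with $\phi_A(A')>0$. All these centers lie within $2r_{A_0}$ of $A_0$. By (ii) and convexity, $\tilde g_j(A')$ is within $\eta_{A_0}$ of $g_j(A_0)$. By (i), it fools a member of $A'$.

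Now let $h_j=\min\{1,\operatorname{dist}(\cdot,U_j^c)\}$ and $h=\max_jh_j$, which is positive on $\mathcal U$. Set
$$\delta_j=(2h_j/h-1)_+\,\tilde g_j,$$
extended by zero. The scalar factor vanishes near each point of $\mathcal U\setminus U_j$, so $\delta_j$ is continuous on $\mathcal U$. At each instance, an index with $h_j=h$ gives a successful restart.

In the invariant case, run the same argument on the metric space of matrices modulo row permutations. Whether $\delta$ fools some member is well defined on that space. ∎

### A.5 Proof of Theorem 5.3

For $1\le l\le D$, partition the members according to the first $l$ entries of their keys. Let $n_l(A)$ be the number of classes. The sum $n(A)=\sum_{l=1}^Dn_l(A)$ is permutation invariant and takes at most $(M-1)D+1$ values. We show that $a^*$ is continuous on each level set of $n$.

Fix $A$, and let $A'$ be close enough that every strict inequality between corresponding key entries of $A$ persists. Then each partition for $A'$ refines the corresponding partition for $A$. If $n(A')=n(A)$, all $D$ partitions must be equal.

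In that case, two members whose length-$D$ prefixes differ do so first at the same position for $A$ and $A'$, and in the same direction. So the set $I$ of members with the largest length-$D$ prefix is the same for both. The first $D-1$ coordinates of $a^*(A')$ are those of any row in $I$. Its last coordinate is the maximum over $I$ of the last coordinates. Both are continuous in $A'$.

On $\mathcal V$, we have $\|a^*\|_q=\max_i\|a_i\|_q>1$. Hence $d(a^*)$ fools a member, is permutation invariant, and is continuous on each level set. Lemma 5.2 completes the proof. ∎

### A.6 Proof of Corollary 5.4

Replace the step $s$ by the Euclidean projection of $nG(A,\delta)$ onto the unit $\ell_p$ ball. This step is continuous, and it maximizes $\langle G,s\rangle-\|s\|_2^2/(2n)$ over the ball. By Section A.1, there is a subspace $E_n$ for which all $k$ modified runs end in the kernel of $A_{E_n}$.

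By compactness, $E_n$ and the finitely many steps of these runs converge along a subsequence as $n\to\infty$. Let $E$ be the limit subspace. The iterates converge too, by continuity of $\Pi$. By continuity of $G$, each limiting step maximizes $\langle G,s\rangle$ at its limiting iterate. The limits are thus valid runs on $A_E$, and they end in its kernel. ∎

### A.7 Proof of Theorem 6.1

**Part 1.** For each seed, the missed instances in $\{L^*\le\tau_k\}$, or in $\mathcal V$ respectively, form a nonempty open set. This set contains a rational matrix. There are countably many rational matrices, so one of them is missed with positive probability.

**Part 2.** Choose $v_1,\dots,v_M$ of unit $\ell_q$ norm whose pairwise midpoints have norm at most some $\theta<1$. For $q>1$, take standard basis vectors. For $q=1$, take distinct sign vectors divided by $D$. Let $A_0$ have these rows.

Each restart has $\langle v_i,\delta_j(A_0)\rangle>\theta$ for at most one $i$. Hence, for some $i$, the event
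$$\mathcal E=\{\langle v_i,\delta_j(A_0)\rangle\le\theta\text{ for all }j\}$$
has probability at least $1-k/M$.

Obtain $A_n\in\mathcal V$ by multiplying row $i$ by $1+1/n$ and all other rows by $1-1/n$. The other rows then have inner product below $1$ with every admissible perturbation. For each seed in $\mathcal E$, continuity at $A_0$ shows that the attack misses $A_n$ for all large $n$. By Fatou's lemma, it misses $A_n$ with probability at least $1-k/M-\gamma$ once $n$ is large.

**Part 3.** Let $O$ be Haar distributed on $SO(D)$, and let $O_M$ consist of its first $M$ rows. Put
$$A=M\,(I-\mathbf 1\mathbf 1^\top/M)\,O_M .$$
The rows of $A$ sum to zero, so no perturbation fools all members. Let $z=(1,\dots,1,1-M)$, which has $\|z\|_2<M$. The unit vector $\delta=O_M^\top z/\|z\|_2$ gives $A\delta=Mz/\|z\|_2$ and fools $M-1$ members. So $L^*(A)=1/M$.

Fix a seed and a restart $j$, and let $Z_i(O)=\langle a_i,\delta_j(A)\rangle$. Permute the first $M$ rows of $O$, and negate row $D$ if the permutation is odd. This preserves Haar measure and permutes the rows of $A$. By anonymity, all $Z_i$ therefore have the same mean. Their sum is zero, so this mean is zero.

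We have $\|a_i\|_2\le M$, and $O\mapsto A$ is $M$-Lipschitz. Hence $Z_i$ is $M(\lambda+\Lambda M)$-Lipschitz. By Lemma A.4,
$$\Pr_O\{Z_i\ge1\}\le\exp\!\Big(-\frac{cD}{M^2(\lambda+\Lambda M)^2}\Big).$$
Take a union bound over the $kM$ pairs $(i,j)$ and average over the seed. By Fubini's theorem, some fixed $O$ satisfies the claimed bound. ∎
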